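# The Exact Trade-off between Overestimation and Underestimation for Double Q-learning Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning keeps two estimates, or critics, of each action value. From them, the double estimator underestimates the maximum expected value and the single estimator overestimates it. Many methods, including the action candidate based clipped double estimator, look for a better value in between. In this paper, we prove that two critics cannot locate that value when the noise laws are unknown. Specifically, we start from any distribution of action values and any noise family with monotone likelihood ratio. We construct problems whose data have exactly the same law, close to the original one, while their true maxima sweep an interval. For Gaussian noise and log-concave, sub-Gaussian action values, this interval runs from the mean of the double estimator to the mean of the single estimator, up to $o(1)$ as the number $N$ of actions grows. On these problems, all estimators have the same sum of worst-case overestimation and underestimation. In addition, we determine the trade-off when the noise is known to be Gaussian. At variance $\exp(N^{\alpha+o(1)})$, the least such sum is $(\psi(\alpha)+o(1))\sqrt{2\log N}$ in noise units, where $\psi(0)=1$ and $\psi$ is determined for every $\alpha$.

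## 1 Introduction

Q-learning (Watkins and Dayan 1992) builds its target by maximizing over estimated action values. Noise in these values makes the target too large on average (Thrun and Schwartz 1993). Double Q-learning (van Hasselt 2010) selects an action with one critic and evaluates it with another. This removes the overestimation for every noise law, but introduces underestimation, which clipping increases (Fujimoto, van Hoof, and Meger 2018).

Many methods try to balance the two errors. Weighted Double Q-learning (Zhang, Pan, and Kochenderfer 2017) mixes the two targets, and Maxmin Q-learning (Lan et al. 2020) maximizes the smallest critic. Jiang, Xie, and Yang (2021) restrict the selection to $K$ action candidates and prove that the bias is monotone in $K$. They later choose $K$ from the data (Jiang, Xie, and Yang 2022). Li et al. (2026) argue that a related top-$K$ parameter has a value at which the bias vanishes. This raises the question of whether any rule can find the right balance.

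Existing theory does not answer it. No estimator of the maximum is exactly unbiased (Blumenthal and Cohen 1968; Hirano and Porter 2012), and a vanishing bias forces an unbounded variance (Doss and Sethuraman 1989). Neither fact excludes a large reduction of the bias. The bounds of van Hasselt (2013) and of Viakhirev, Borodin, and Mkrtchian (2026) concern the single and cross-validation estimators themselves.

In this paper, we answer the question for all estimators. First, when the noise laws are unknown, we show that the whole gap between the double and the single estimator is unidentified (Theorems 1 and 2). The result holds near each given model, and not only in a worst case. Then, when the noise is known to be Gaussian, we determine the variance needed to remove any given fraction of the bias (Theorem 3). Finally, we state the consequences for Double Q-learning and TD3.

Our proofs build on several earlier ideas. Two observations do not identify a two-component nonparametric mixture (Hall and Zhou 2003; Vandermeulen and Scott 2019), and Lemma 1 is a form of this fact. The new step is a matching that applies it to all actions at once and ends at the double estimator. Theorem 3 draws on sparse mixture detection (Ingster 1997; Donoho and Jin 2004), polynomial approximation of OR (Nisan and Szegedy 1994), and unbiased estimation of approximating functions (Lepski, Nemirovski, and Spokoiny 1999). Its use of duality with complex analysis follows Polyanskiy, Suresh, and Wu (2017).

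## 2 Background

We consider a Markov decision process (MDP) with a finite state space $\mathcal S$, $N$ actions, a discount factor $\gamma<1$ and optimal value function $V^*$. At a next state $s'$, write $A_i=Q^A(s',a_i)$ and $B_i=Q^B(s',a_i)$ for the two critics. A target has the form $r+\gamma T$, where $T$ is a possibly randomized function of $(A_i,B_i)_{i\le N}$.

**Single and double estimators.** With $a^*=\arg\max_iA_i$, these are
$$\hat\mu^*_{SE}=\max_i\frac{A_i+B_i}2,\qquad \hat\mu^*_{DE}=B_{a^*}.$$

**Action candidate based estimator.** Let $a_K^*$ maximize $A_i$ among the $K$ actions with the largest $B_i$. Then $\hat\mu^*_{AC}=\min\{B_{a_K^*},\hat\mu^*_{SE}\}$.

## 3 Estimating the Maximum Expected Value

### 3.1 Revisiting the Single and Double Estimators

Action $i$ has an unknown law $P_i$ with mean $\mu_i$. The values $A_i,B_i$ are drawn from $P_i$, and all draws are independent. The goal is to estimate $\mu^*=\max_i\mu_i$. For all laws (van Hasselt 2010),
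$$\mathbb E\hat\mu^*_{DE}\le\mu^*\le\mathbb E\hat\mu^*_{SE}.\tag{1}$$
We say that $T$ *never overestimates* if $\mathbb ET\le\mu^*$ for all $P_1,\dots,P_N$ with finite means.

A *population* $\Pi$ is a distribution over laws, from which $P_1,\dots,P_N$ are drawn independently. The pairs $(A_i,B_i)$ are then i.i.d. with the *pair law* $\int P\otimes P\,d\Pi(P)$. We write $(A,B)$ for one such pair and assume $\mathbb E|A|<\infty$.

A *reference model* is a population of the following kind. A real parameter $\theta$ has an arbitrary distribution $\nu$. The law $P_\theta$ has a positive density $f_\theta$, with respect to a fixed measure on a set $\mathcal X\subseteq\mathbb R$. The ratio $f_{\theta'}/f_\theta$ is nondecreasing whenever $\theta<\theta'$. This covers Gaussian noise, additive noise with any positive log-concave density, and the binomial click rates in the advertising experiment of Jiang, Xie, and Yang (2021).

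Let $M_0$ be the pair law of the reference model and $\mu_\theta$ the mean of $P_\theta$. Wherever the integrals converge, put
$$m(t)=\mathbb E[B\mid A=t]=\frac{\int\mu_\theta f_\theta(t)\,d\nu}{\int f_\theta(t)\,d\nu}.$$
The function $m$ is nondecreasing, and $\mathbb E\hat\mu^*_{DE}=\mathbb E\,m(\max_iA_i)$.

### 3.2 The Trade-off under Unknown Noise

**Theorem 1.** *Take any reference model and any $t\in\mathcal X$ such that $m(t)$ is defined and $M_0(A\le t)>0$. Let $M_t$ be $M_0$ conditioned on $\{A\le t,\ B\le t\}$.*

*(a) $M_t$ is the pair law of a population in which every action has mean at most $m(t)$.*

*(b) Let $u<t$ and $0<\eta\le1$, and suppose that $k=N\,M_t(A>u,B>u)$ is positive. Let $M$ be the probability law proportional to $(1+\eta\mathbf 1\{A>u,B>u\})M_t$. Then*
$$\mathrm{TV}(M^{\otimes N},M_0^{\otimes N})\le2N\,M_0(A>t)+\eta\sqrt k.$$
*Moreover, for every $c$ with*
$$(1-\eta)\,m(t)+\eta t\le c\le u,$$
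*there is a population $\Pi_c$ whose pair law is exactly $M$. Under $\Pi_c$, we have $\mu^*\le c$ surely, and $\mu^*=c$ with probability at least $1-e^{-\eta k/2}$.*

To read the theorem, take $t$ to be a high quantile of $\max_iA_i$. Take $u$ low enough that $k$ is large, and set $\eta=k^{-2/3}$. The interval then starts near a high quantile of the conditional mean of the double estimator. It ends a little below the Maxmin estimator $\max_i\min\{A_i,B_i\}$.

Part (a) bounds every estimator that shares the guarantee of the double estimator.

**Corollary 1.** *Suppose that $T$ never overestimates and is integrable in the reference model. Then, in that model,*
$$\mathbb E[T\mid A_i\le t,\ B_i\le t\text{ for all }i]\le m(t).$$
*If $\varepsilon=2N\,M_0(A>t)<1$, then $\mathbb ET\le m(t)+\sqrt{\mathrm{Var}(T)\,\varepsilon/(1-\varepsilon)}$.*

For Gaussian noise and regular $\nu$, both ends of the interval meet the bounds in (1).

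**Theorem 2.** *Let $P_\theta=\mathcal N(\theta,1)$, and let $\nu$ be a fixed log-concave distribution with sub-Gaussian tails. Put $D_N=\mathbb E\hat\mu^*_{DE}$ and $S_N=\mathbb E\hat\mu^*_{SE}$ in this model. There are pair laws $M=M(N)$ with $\mathrm{TV}(M^{\otimes N},M_0^{\otimes N})\to0$ for which the following hold.*

*(a) Over the populations with pair law $M$, the set of values of $\mathbb E\mu^*$ is within Hausdorff distance $o(1)$ of $[D_N,S_N]$.*

*(b) Over these populations, every integrable estimator satisfies*
$$\sup_\Pi\mathbb E[T-\mu^*]+\sup_\Pi\mathbb E[\mu^*-T]=S_N-D_N+o(1).$$
*The least worst-case absolute bias is $(S_N-D_N)/2+o(1)$, and $(\hat\mu^*_{SE}+\hat\mu^*_{DE})/2$ attains it.*

*(c) If $T$ never overestimates and has variance $(\log N)^{O(1)}$ in the reference model, then $\mathbb ET\le D_N+o(1)$ in that model.*

The proofs are in Appendix A. Theorem 2 covers normal and uniform action values, as well as exact ties. For example, let $\nu=\mathcal N(0,s^2)$, and let $a_N\sim\sqrt{2\log N}$ be the expected maximum of $N$ standard normal variables. Then
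$$D_N=\frac{s^2}{\sqrt{1+s^2}}\,a_N,\qquad S_N=\sqrt{s^2+1/2}\;a_N.$$
The unidentified interval grows with $N$, while the error in its endpoints tends to zero.

The construction does not rely on rare huge rewards. Jensen's inequality gives $\mathbb E|A_i-\mu_i|^p\le\mathbb E|A-B|^p$ for $p\ge1$, and $M\le3M_0$ in Theorem 2. Hence the noise, averaged over actions, remains sub-Gaussian. Individual actions may have skewed or bimodal noise.

The lower endpoint is specific to two critics. Take Bernoulli critics whose mean is equally likely to be $1/4$ or $3/4$. Selecting with two critics and evaluating with a third gives at most $0.7$ on average. However, the law of three critics determines $\mathbb E[(\mu_i-1/4)^2(\mu_i-c)]$, which is positive for every $c<3/4$. It therefore certifies that some actions have mean above $c$.

### 3.3 The Trade-off under Known Gaussian Noise

We next ask how much is gained by knowing the noise exactly. Suppose that the critics are Gaussian with a known common variance. The pooled values $(A_i+B_i)/2\sim\mathcal N(\mu_i,\sigma^2)$ are then sufficient. Define
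$$O(T)=\sup_{\mu\in\mathbb R^N}(\mathbb ET-\mu^*),\qquad U(T)=\sup_{\mu\in\mathbb R^N}(\mu^*-\mathbb ET).$$

The answer involves one extremal problem. Call $(G,\lambda)$ *admissible* if $\lambda>0$, the function $G$ is entire, $|G|\le1$ on $(-\infty,0]$, and
$$|G(x+iy)|\le\exp\{\lambda(1/2+x_+^2+y^2)\}\quad\text{for all real }x,y.$$
For $x\ge0$, let $\Lambda(x)$ be the supremum of $\lambda^{-1}\log|G(x)|$ over admissible pairs. Put $\Lambda^{-1}(c)=\inf\{x\ge0:\Lambda(x)>c\}$, and define
$$\psi(\alpha)=\begin{cases}\sqrt{1-\alpha}-\sqrt\alpha,&0\le\alpha\le1/5,\\[2pt] \sqrt{(1-3\alpha)/2},&1/5\le\alpha\le1/4,\\[2pt] \sqrt{1-\alpha}\;\Lambda^{-1}\!\big(\tfrac{1-2\alpha}{1-\alpha}\big),&1/4\le\alpha\le1/2,\\[2pt] 0,&\alpha\ge1/2.\end{cases}$$
We have no closed form for the third piece. Property 1 in Appendix B bounds it explicitly within a factor $16/\pi^2$, and shows that it has order $(1-2\alpha)^2$.

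**Theorem 3.** *Let $V_N\ge e$ and $\log\log V_N/\log N\to\alpha$. Over all estimators with $\sup_\mu\mathrm{Var}(T)\le\sigma^2V_N$,*
$$\inf_T\,[O(T)+U(T)]=(\psi(\alpha)+o(1))\,\sigma\sqrt{2\log N}.$$

The proof is in Appendix B. Since $\psi(0)=1$, no estimator with variance $\sigma^2\exp(N^{o(1)})$ improves on the total bias of the single estimator by any constant factor. Halving that bias costs variance $\sigma^2\exp(N^{(4-\sqrt7)/8+o(1)})$.

The action candidate based estimator lies between $\min\{\hat\mu^*_{DE},\hat\mu^*_{SE}\}$ and $\hat\mu^*_{SE}$. Its error is thus at most three times the largest critic error, and its variance is $O(\sigma^2\log N)$. The case $\alpha=0$ therefore applies to every rule for choosing $K$.

## 4 Consequences for Double Q-learning and TD3

### 4.1 Double Q-learning

An adaptive algorithm may pool information across states. This cannot separate the populations of Theorem 2, because their pair laws are exactly equal.

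**Corollary 2.** *Consider an MDP with uniform transitions whose reward laws are drawn independently from a population with the pair law $M$ of Theorem 2. Suppose that the replay buffer holds two independent transitions per state-action pair, one for each critic. For any number of states and any integrable estimate of $|\mathcal S|^{-1}\sum_sV^*(s)$ computed from the buffer, the worst-case overestimation and underestimation over these populations sum to*
$$\frac{S_N-D_N+o(1)}{1-\gamma}.$$

*Proof.* The law of the buffer is the same for all these populations. Averaging the Bellman equation over states shows that the expected target is $\mathbb E\mu^*/(1-\gamma)$. Apply Theorem 2(a). ∎

This concerns a fixed amount of data. It is consistent with convergence when fresh samples keep arriving.

### 4.2 Action Candidate Based TD3

In continuous action tasks, the candidates are drawn independently from a proposal distribution. If the critic errors are independent and unbiased, as in Section 3.1, a fixed state and proposal define a population. Theorems 1 and 2 then apply to every target computed from the two critic values of $N$ sampled candidates.

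## 5 Conclusion

In this paper, we showed that the double and the single estimator mark the two ends of what two critics can reveal about the maximum expected value under unknown noise. Any reduction of the underestimation on one problem is an equal increase of the overestimation on a problem with the same data law. We also determined the asymptotic trade-off under known Gaussian noise at every variance exponent. The lower endpoint for three or more critics remains open.

# Supplementary Material

## A. Proof of Theorems on Unknown Noise

For a nonzero finite measure $F$ of mass $|F|$, the product $F\otimes F$ is the contribution to a pair law of the law $F/|F|$ with weight $|F|^2$. The following identity removes a law of high mean without changing the pair law.

**Lemma 1.** *Let $P,Q$ be laws with means $c-a$ and $c+b$, where $a,b>0$. Let $p,q>0$ satisfy $qbQ\le paP$ as measures. Then*
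$$pP\otimes P+qQ\otimes Q=F\otimes F+G\otimes G$$
*for nonnegative measures $F,G$ such that $F/|F|$ has mean $c$, $G/|G|$ has mean below $c$, and $|F|^2\ge q$.*

*Proof.* With $D=pa^2+qb^2$, take
$$F=\sqrt{pq/D}\,(bP+aQ),\qquad G=(paP-qbQ)/\sqrt D.$$
Expanding the products gives the identity, and $G\ge0$ by assumption. We have $\int(x-c)\,dF=0$ and $\int(x-c)\,dG=-\sqrt D$. Finally, $qb\le pa$ gives $D\le p(a+b)^2$, so $|F|^2=pq(a+b)^2/D\ge q$. ∎

### A.1 Proof of Theorem 1

We prove (b). Part (a) is the same construction with $\eta=0$, $c=m(t)$ and no laws $Q_\theta$.

**Conditioning.** The law $M_t$ is itself the pair law of a reference model. To obtain it, condition each $P_\theta$ on $(-\infty,t]$ and reweight $\nu$ in proportion to $P_\theta((-\infty,t])^2$. From now on, $P_\theta,f_\theta,\mu_\theta,\nu$ refer to this model. Its posterior mean at $t$ is
$$\bar m=\mathbb E_{M_0}[B\mid A=t,\ B\le t]\le\min\{m(t),t\}.$$
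By the monotone likelihood ratio, $\mu_\theta$ is nondecreasing. Since $t$ is now the largest point of the sample space,
$$\frac{P_{\theta'}}{f_{\theta'}(t)}\le\frac{P_\theta}{f_\theta(t)}\qquad\text{for }\theta\le\theta'.\tag{2}$$

**Distance.** Put $h_\theta=P_\theta((u,t])$, $Q_\theta=P_\theta(\cdot\mid(u,t])$ and $r=\int h_\theta^2\,d\nu=k/N$. Then
$$(1+\eta r)M=\int\big(P_\theta\otimes P_\theta+\eta h_\theta^2\,Q_\theta\otimes Q_\theta\big)\,d\nu.\tag{3}$$
We have $\chi^2(M\|M_t)\le\eta^2r$. Additivity of relative entropy and Pinsker's inequality give $\mathrm{TV}(M^{\otimes N},M_t^{\otimes N})\le\eta\sqrt k$. A union bound gives $\mathrm{TV}(M_t^{\otimes N},M_0^{\otimes N})\le2N\,M_0(A>t)$.

**Demand and capacity.** Call a law in (3) *high* if its mean exceeds $c$, and *low* if its mean is below $c$. Each $Q_\theta$ is high because $c\le u$.

Consider a high law $Q$ with parameter $\theta$, weight $w$ in (3), and mean $c+b$. It satisfies
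$$wbQ\le eP_\theta,\qquad\text{where }e=\begin{cases}\mu_\theta-c,&Q=P_\theta,\\ \eta(t-c),&Q=Q_\theta.\end{cases}\tag{4}$$
The second case uses $h_\theta Q_\theta\le P_\theta$ and $b\le t-c$.

Define the *demand* measure $e\,f_\theta(t)\,d\nu$ on high laws, and the *capacity* measure $(c-\mu_\theta)f_\theta(t)\,d\nu$ on low laws. At each $\theta$, total demand minus capacity is
$$(\mu_\theta-c')f_\theta(t)\,d\nu,\qquad c'=c-\eta(t-c).$$
Since $c\ge\bar m+\eta(t-\bar m)\ge\bar m$, we have $c'\ge\bar m$. By the definition of $\bar m$, total demand is therefore at most total capacity.

**Matching.** First match demand with capacity at the same $\theta$, as far as possible. The remaining demand lies where $\mu_\theta>c'$, and the remaining capacity lies where $\mu_\theta<c'$. Match them by their product measure divided by the total remaining capacity, if any demand remains.

This gives a measure $\Gamma$ on pairs consisting of a low law $P_\theta$ and a high law $Q$ with parameter $\theta'\ge\theta$. Its second marginal is the demand, and its first marginal is at most the capacity.

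**Replacement.** For such a pair, put
$$a=c-\mu_\theta,\qquad p=\frac1{af_\theta(t)},\qquad q=\frac w{ef_{\theta'}(t)}.$$
Then $\int qQ\otimes Q\,d\Gamma$ is the entire contribution of the high laws to (3). The integral $\int pP_\theta\otimes P_\theta\,d\Gamma$ uses at most the available weight of the low laws. By (4) and (2),
$$qbQ\le P_{\theta'}/f_{\theta'}(t)\le P_\theta/f_\theta(t)=paP_\theta.$$
Apply Lemma 1 under the integral and keep all unused weight unchanged. Dividing by $1+\eta r$ gives a population $\Pi_c$ with pair law $M$ and no mean above $c$.

By Lemma 1, the laws of mean exactly $c$ carry at least the former weight of the high laws. Their probability is thus at least $\eta r/(1+\eta r)\ge\eta r/2$. None of the $N$ actions has such a law with probability at most $e^{-\eta k/2}$. ∎

**Proof of Corollary 1.** Let $\mathcal E$ be the conditioning event. Given $\mathcal E$, the data have law $M_t^{\otimes N}$. Average the inequality $\mathbb ET\le\mu^*$ over the population of Theorem 1(a) to obtain the first claim. The second follows from
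$$|\mathbb E[T\mid\mathcal E]-\mathbb ET|=\frac{|\mathrm{Cov}(T,\mathbf 1_{\mathcal E})|}{\Pr(\mathcal E)}\le\sqrt{\mathrm{Var}(T)\frac{\Pr(\mathcal E^c)}{\Pr(\mathcal E)}}.\qquad∎$$

### A.2 Proof of Theorem 2

Put $\ell=(\log N)^{1/4}$. Call a probability *negligible* if it is $O(e^{-c_0\ell})$ for some $c_0>0$. By Cauchy–Schwarz, a negligible event contributes $o(1)$ to the mean of any variable with second moment $O(\log N)$. The variable $\max_i(|A_i|+|B_i|)$ has such a second moment under every pair law bounded by $3M_0$.

Let $W$ be either $A$ or $Z=(A+B)/2$. It has a positive log-concave density, so $\Psi(x)=-\log\Pr(W>x)$ is convex. Its tails are sub-Gaussian, so for large $x$,
$$\Psi'(x)\ge\frac{\Psi(x)-\Psi(0)}x\ge c_1\sqrt{\Psi(x)}$$
with a constant $c_1>0$. Define $x_W^\pm$ by $N\Pr(W>x_W^\pm)=e^{\mp\ell}$. Then $x_W^+-x_W^-=O(1/\ell)$, and $\max_iW_i$ lies between these points except with probability $2e^{-\ell}$.

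Choose $t=x_A^+$ and $u=x_Z^--1/\ell$. Then $u=S_N+o(1)$. By Tweedie's formula, $m(y)-y$ is the derivative of the log-density of $A$, and so is nonincreasing. Since $m$ is nondecreasing, it is 1-Lipschitz. Hence $m(t)=D_N+o(1)$, and Corollary 1 with $\varepsilon=2e^{-\ell}$ proves (c).

The difference $A-B\sim\mathcal N(0,2)$ is independent of $Z$. Therefore
$$N\Pr(A>u,B>u)\ge e^\ell\Pr(|A-B|\le2/\ell).$$
For large $N$, this gives $u<t$ and $k\ge e^{\ell/2}$. Apply Theorem 1(b) with $\eta=k^{-2/3}$. Then $M\le3M_0$, and both the total variation bound and $e^{-\eta k/2}$ are negligible. The permitted values of $c$ run from $D_N+o(1)$ to $S_N+o(1)$.

Under $\Pi_c$, we have $\mu_1\le\mu^*\le c$ and $\mathbb E\mu_1^2\le\mathbb E_MA^2=O(1)$. Thus $\mathbb E\mu^*=c+o(1)$, uniformly in $c$. Conversely, populations with pair law $M$ exist by (3), and each of them satisfies, by (1),
$$D_N+o(1)=\mathbb E\hat\mu^*_{DE}\le\mathbb E\mu^*\le\mathbb E\hat\mu^*_{SE}=S_N+o(1).$$
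This proves (a). Part (b) follows because $\mathbb ET$ depends on the population only through $M$. ∎

## B. Proof of the Theorem on Known Gaussian Noise

Put $n=\log N$ and, for $\alpha<1/2$, put $\beta=\sqrt{1-\alpha}$. After dividing by $\sigma\sqrt{2n}$, an observation $Y$ with mean $x$ has density
$$\varphi_x(y)=\varphi(y-x),\qquad\varphi(y)=\sqrt{n/\pi}\,e^{-ny^2}.$$
We write $\mathbb E_x$ for its expectation. Throughout, $N$ is large and the positive constants $c,C$ do not depend on $N$.

**Property 1.** *The function $\Lambda(x)-x^2$ is nondecreasing, and equals $1/2$ for $x\ge1/\sqrt6$. For $0\le x\le1/\sqrt6$,*
$$\tfrac23\,6^{1/4}\sqrt x\le\Lambda(x)\le\tfrac8{3\pi}\arctan(6^{1/4}\sqrt x).$$

*Proof.* For $s\ge0$, we have $(x-s)_+^2+2sx-s^2\le x_+^2$. Hence $G(z-s)e^{\lambda(2sz-s^2)}$ is admissible whenever $G$ is. This gives $\Lambda(x+s)\ge\Lambda(x)+2sx+s^2$, which is the monotonicity.

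Let $a=\frac23 6^{1/4}$. For $z=x+iy$ and $r=(x_+^2+y^2)^{1/2}$, we have
$$a\,\mathrm{Re}\sqrt z\le a\sqrt r\le1/2+r^2.$$
The last two functions are tangent at $r=1/\sqrt6$. Thus $\cosh(\lambda a\sqrt z)$ is admissible, and $\lambda\to\infty$ gives the lower bound. Since $\Lambda(x)\le1/2+x^2$ always, equality holds at $1/\sqrt6$, and beyond it by monotonicity.

On the disc of radius $1/\sqrt6$, the subharmonic function $\lambda^{-1}\log|G|$ is at most $2/3$, and it is at most $0$ on the negative radius. In the disc slit along that radius, the circle has harmonic measure $\frac4\pi\arctan(6^{1/4}\sqrt x)$ at $x$. This gives the upper bound. ∎

In particular, $\Lambda$ is strictly increasing and $\psi$ is continuous. Moreover, $\psi(\alpha)=\beta\Lambda^{-1}((1-2\alpha)/\beta^2)$ on the whole interval $[1/5,1/2]$.

### B.1 Lower Bound

**Lemma 2.** *Let $\alpha<1/2$, and let $b<\psi(\alpha)$ be close enough to $\psi(\alpha)$. There are $\epsilon>0$ and distributions $\nu_0$ on $(-\infty,0]$ and $\nu_1$ on $(-\infty,b]$, with second moments at most $C$, such that $p_j=\nu_j*\varphi$ satisfy*
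$$\nu_1(\{b\})\ge\tfrac13N^{2\alpha-1+\epsilon},\qquad\Delta:=\int\frac{(p_1-p_0)^2}{p_0+p_1}\le2N^{\alpha-1}.$$

*Proof.* **Case $\alpha<1/5$.** We may assume $\beta/2<b<\beta-\sqrt\alpha$. Take $\nu_0=\delta_0$ and $\nu_1=(1-\kappa)\delta_0+\kappa\delta_b$, where $\kappa=N^{(\beta-b)^2-\beta^2}$. The first claim holds with $\epsilon=(\beta-b)^2-\alpha$.

Let $v=\kappa\varphi_b/\varphi_0=e^{2nb(y-\beta)}$. Since $1\le\beta/b\le2$,
$$\Delta\le\mathbb E_0\min\{(v-\kappa)^2,|v-\kappa|\}\le\kappa^2+\mathbb E_0v^{\beta/b}=\kappa^2+N^{-\beta^2}\le2N^{-\beta^2}.$$

**Case $\alpha\ge1/5$.** Choose $b'\in(b,\psi(\alpha))$ and $\epsilon>0$ with $\beta^2\Lambda(b'/\beta)\le1-2\alpha-2\epsilon$. Put $\kappa=N^{2\alpha-1+\epsilon}\le1$.

Let $\rho=\frac12\delta_0+\frac12e^x\mathbf 1\{x<0\}\,dx$ and $p=\rho*\varphi$. Then $p(y)\ge ce^{-ny^2}$ for $y\ge0$ and $p(y)\ge ce^y$ for $y\le0$. Completing the square gives
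$$\int\varphi_x^2/p\le Cn\,e^{2nx_+^2+x_-}.\tag{5}$$
In $L^2(1/p)$, consider the set of functions $\xi*\varphi+h$, where $\xi$ is a finitely supported signed measure on $(-\infty,0]$ and
$$\int(1+x^2)\,d|\xi|\le1,\qquad\int h^2/p\le N^{-\beta^2}.$$
This set is convex and has nonempty interior. We claim that it contains $\kappa\varphi_b$.

Otherwise, separate $\kappa\varphi_b$ from the set by a linear functional, normalized to have supremum 1 on the set. This gives $f\in L^2(p)$ such that $g=f*\varphi$ satisfies
$$\kappa g(b)\ge1,\qquad|g(x)|\le1+x^2\ \ (x\le0),\qquad\int f^2p\le N^{\beta^2}.$$
By (5) and Cauchy–Schwarz, $g$ is entire and
$$|g(x+iy)|\le C\sqrt n\,\exp\{n(\beta^2/2+x_+^2+y^2)+x_-/2\}.$$
Put $s=1/(2n)$. We have $n(x-s)_+^2+(x-s)_-/2+x\le nx_+^2+1$ for all $x$, and $e^x(1+(x-s)^2)\le C$ for $x\le0$. Therefore
$$G(z)=(C\sqrt n)^{-1}e^{\beta z}g(\beta z-s)$$
is admissible with $\lambda=n\beta^2$. Evaluating at $(b+s)/\beta\le b'/\beta$ gives $\kappa g(b)\le C\sqrt n\,N^{-\epsilon}<1$, a contradiction.

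Thus $\kappa\varphi_b=\xi*\varphi+h$. Let $\nu_0$ and $\nu_1$ be the normalizations of $\rho+\xi_+$ and $\rho+\xi_-+\kappa\delta_b$. Their masses before normalization are $Z_0\in[1,2]$ and $Z_1\in[1,3]$. We have $p_1-p_0=(h-p_0\int h)/Z_1$ and $p_0\ge p/2$. Hence $\Delta\le\int h^2/p_0\le2N^{-\beta^2}$. ∎

**Proof of the lower bound in Theorem 3.** Since $O+U\ge0$, we may assume $\alpha<1/2$. Take $b$ as in Lemma 2, and suppose that $O+U\le b$. Averaging over any auxiliary randomness and adding a constant, we may assume that $T$ is nonrandomized and has absolute bias at most 1.

For complex $z$, put $p_z=(1-z)p_0+zp_1$, and define the polynomial
$$F(z)=\int T(y)\prod_ip_z(y_i)\,dy.$$
For $z\in[0,1]$, this is the mean of $T$ when the $\mu_i$ are i.i.d. from $(1-z)\nu_0+z\nu_1$. Since $\mu_1\le\mu^*\le1$, we have $\mathbb E(\mu^*)^2\le C$, and so $|F|\le C$ on $[0,1]$.

Next, $\int|p_z|^2/p_{1/2}=1+2|z-1/2|^2\Delta$. For $|z|\le2$, Cauchy–Schwarz therefore gives
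$$|F(z)|^2\le(V_N+C)\,e^{13N\Delta}\le\exp(N^{\alpha+o(1)}).$$
By Cauchy's estimates, the Taylor polynomial of $F$ of degree $d=\lceil N^{\alpha+\epsilon/8}\rceil$ is within $o(1)$ of $F$ on $[0,1]$.

Markov's inequality states that a polynomial $R$ of degree $d$ has $\|R'\|_\infty\le2d^2\|R\|_\infty$ on $[0,1]$. With $z_0=N^{-2\alpha-\epsilon/2}$, it gives
$$|F(z_0)-F(0)|\le Cd^2z_0+o(1)=o(1).$$
At $z=0$ we have $\mu^*\le0$, so $F(0)\le O$. At $z_0$ we have $\mu^*=b$ except with probability $\exp(-N^{\epsilon/2}/3)$, so $F(z_0)\ge b-U-o(1)$. Hence $O+U\ge b-o(1)$. Let $b\uparrow\psi(\alpha)$. ∎

### B.2 Upper Bound

The estimator uses almost all of the data to test whether many actions lie above a given level. The remaining data are used to detect whether any action does. We first construct the score for the test.

**Lemma 3.** *Let $0<\alpha<1/2$ and $\psi(\alpha)<b\le1$. There is $f:\mathbb R\to[-1,1]$ such that:*

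1. *$|\mathbb E_xf|\le2N^{\alpha-1}$ and $\mathbb E_xf^2\le2N^{\alpha-1}$ for $x\le0$;*
2. *$\mathbb E_xf^2\le4\mathbb E_xf$ for $x>0$;*
3. *$\mathbb E_xf\ge N^{-\alpha}$ for $x\ge b$.*

*Proof.* Put $\tau(x)=\Pr_x(Y>\beta)$ and $v(x)=e^{-n(\beta-x)_+^2}$. Gaussian tail bounds give $\tau\le v$ everywhere, and $\tau(x)\ge cn^{-1/2}v(x)$ for $x\ge0$. If $\alpha\le1/5$, then $b>\beta-\sqrt\alpha$, and $f=\mathbf 1\{y>\beta\}$ works.

Let $\alpha>1/5$. Choose an admissible $(G,\lambda)$, $\epsilon>0$ and $0<h\le b$ such that
$$\beta^2\lambda^{-1}\log|G(x/\beta)|\ge1-2\alpha+2\epsilon\qquad\text{for }x\in[b-h,b].$$
With $j=\lfloor(n-1)\beta^2/(2\lambda)\rfloor$ and $\tilde G(z)=G(z)\overline{G(\bar z)}$, define
$$g(z)=N^{-\beta^2}\int_0^1\tilde G\big((z-s)/\beta\big)^j\,ds.$$
This entire function is nonnegative on $\mathbb R$, at most $N^{-\beta^2}$ on $(-\infty,0]$, and at least $N^{-\alpha+\epsilon}$ on $[b,1]$. It also satisfies
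$$|g(x+iy)|\le N^{-\beta^2/2}e^{(n-1)(x_+^2+y^2)}.$$

Put $f_0(y)=\int g(y+is)\varphi(s)\,ds$, which is real. The mean value property, applied to a rotation-invariant complex Gaussian, gives $\mathbb E_xf_0=g(x)$. The growth bound ensures absolute integrability.

The integral defining $f_0(y)$ is a multiple of the integral of $g(z)e^{n(z-y)^2}$ along $\mathrm{Re}\,z=y$. For $y>0$, move this line to $\mathrm{Re}\,z=y/2$. We obtain, for all real $y$,
$$|f_0(y)|\le\sqrt n\,\omega(y),\qquad\omega(y)=e^{n(y_+^2-\beta^2)/2}.$$
Define $f=\mathbf 1\{y>\beta\}+n^{-2}f_0\mathbf 1\{y\le\beta\}$, so that $|f|\le1$. We use three estimates:
$$\begin{aligned}\mathbb E_x[\omega;Y>\beta]&\le v(x)&&(x\le\beta/2),\\ \mathbb E_x[\omega;Y\le\beta]&\le2v(x)&&(x\ge\beta/2),\\ \mathbb E_x[\omega^2;Y\le\beta]&\le2\sqrt n\,v(x_+)&&(x\in\mathbb R).\end{aligned}$$
For the first two, write $y=\beta+s\ge0$. The exponent of $\omega\varphi_x$ is $-n[(\beta-x)^2+(\beta-2x)s+s^2/2]$, and $(\beta-2x)s\ge0$ in both cases. For the third, the exponent of $\omega^2\varphi_x$ on $[0,\beta]$ is $n(2xy-x^2-\beta^2)\le-n(\beta-x_+)^2$. The region $y\le0$ contributes at most $N^{-\beta^2/2}\le v(x)$ to the second estimate, and at most $N^{-\beta^2}\le v(x_+)$ to the third.

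It follows that
$$\big|\mathbb E_xf-\tau(x)-n^{-2}g(x)\mathbf 1\{x\le\beta/2\}\big|\le2n^{-3/2}v(x),$$
$$\mathbb E_xf^2\le\tau(x)+2n^{-5/2}v(x_+).$$
These give claim 1. For $x>0$, they give $\mathbb E_xf\ge\tau(x)/2$ and $\mathbb E_xf^2\le2\tau(x)$, hence claim 2. For $b\le x\le\beta/2$, claim 3 follows from the lower bound on $g$. For $x>\beta/2$, it follows from $\tau(x)\ge cn^{-1/2}N^{-\beta^2/4}$ and $\beta^2/4<\alpha$. ∎

**Proof of the upper bound in Theorem 3.** The single estimator has variance at most $\sigma^2$ by the Gaussian Poincaré inequality, and its bias lies in $[0,\sigma\sqrt{2\log N}]$. This settles $\alpha=0$.

Fix $\alpha,b,f$ as in Lemma 3, and $0<\delta<1$. We now scale by $\sigma\sqrt{2(n+2)}$, which changes the result by a factor $1+o(1)$. Using auxiliary Gaussian noise, split each observation into independent $Y_i,Y_i',Y_i''$ with mean $\mu_i$ and variances $1/(2n),1/2,1/2$. This is possible because the three precisions sum to $2(n+2)$.

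**The test.** Put $L=\lceil n^5N^{2\alpha}\rceil$ and $\mathcal E=\{\sum_if(Y_i)\le5N^\alpha\}$. Apply $e^s\le1+s+s^2$, valid for $|s|\le1$, to $f$ and to $-f/8$. Lemma 3 and Chernoff's bound give
$$\Pr(\mathcal E^c)\le e^{-N^\alpha}\quad\text{if }\mu^*\le0,\tag{6}$$
$$\Pr(\mathcal E)\le e^{(2-n^5/16)N^\alpha}\quad\text{if more than }L\text{ means are at least }b.\tag{7}$$

**A smooth step.** Let $\zeta$ have density proportional to $\mathrm{sinc}(2ex/\delta)^{2\lceil2n\rceil}$, where $\mathrm{sinc}(s)=\sin(s)/s$. The bounds $1-s^2/6\le\mathrm{sinc}(s)$ and $|\mathrm{sinc}(s)|\le1/|s|$ give $\Pr(|\zeta|\ge\delta/2)\le N^{-3}$.

Let $\chi$ be the distribution function of $b+\delta/2+\zeta$. Then $\chi\le N^{-3}$ on $(-\infty,b]$ and $\chi\ge1-N^{-3}$ on $[b+\delta,\infty)$. It is entire of exponential type at most $Cn$ and bounded by 1 on $\mathbb R$. By the Phragmén–Lindelöf principle, $|\chi(x+iy)|\le e^{Cn|y|}$. As in Lemma 3, the real variables
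$$W_j=\pi^{-1/2}\int\chi(Y_j'+is)\,e^{-s^2}ds$$
satisfy $\mathbb EW_j=\chi(\mu_j)$ and $|W_j|\le e^{Cn^2}$.

**Detecting one action.** Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r=\lceil Cn\sqrt L\rceil$, and put
$$R(x)=\frac{\mathsf T_r(1+(1-x)/(5L))^2}{\mathsf T_r(1+1/(5L))^2}.$$
Its degree is $d=2r=O(n^{3.5}N^\alpha)$. Since $\mathsf T_r(1+s)\ge\frac12(1+\sqrt{2s})^r$ for $s\ge0$, a large $C$ gives
$$R(0)=1,\qquad R\le1/N\text{ on }[1,10L],\qquad0\le R\le(2N)^d\text{ on }[0,N].$$
Let $R_j$ be the $j$-th forward difference of $R$ at 0, and define
$$H=\mathbf 1_{\mathcal E}\sum_{I\subseteq\{1,\dots,N\},\ |I|\le d}R_{|I|}\prod_{i\in I}W_i.$$
Then $|H|\le e^{Cdn^2}$. By independence and Newton's formula, $\mathbb EH=\Pr(\mathcal E)\,\mathbb ER(J)$, where $J$ is a sum of independent Bernoulli variables with means $\chi(\mu_i)$.

If more than $L$ means are at least $b$, then (7) gives $\mathbb EH\le1/N$. Otherwise $\mathbb EJ\le L+1$, so $\Pr(J>10L)\le e^{-L}$ and $\mathbb ER(J)\le\Pr(J=0)+2/N$. Together with (6), this yields
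$$\begin{aligned}&0\le\mathbb EH\le1+2/N&&\text{always},\\ &\mathbb EH\ge1-2/N&&\text{if }\mu^*\le0,\\ &\mathbb EH\le3/N&&\text{if }\mu^*\ge b+\delta.\end{aligned}\tag{8}$$

**Integrating over levels.** Let $H_s$ be $H$ computed after subtracting $s$ from all $Y_i$ and $Y_i'$. With $s_0=\max_iY_i''$, define
$$T=s_0+2n-\int_{s_0-2n}^{s_0+2n}H_s\,ds.$$
The variable $s_0$ is independent of all $H_s$. We have $\Pr(|s_0-\mu^*|>n)\le2Ne^{-n^2}$ and $\mathbb E(s_0-\mu^*)^2\le Cn$.

When $|s_0-\mu^*|\le n$, (8) places the conditional bias in $[-b-\delta-o(1),\,o(1)]$. In all cases, its absolute value is at most $|s_0-\mu^*|+Cn$. Therefore
$$O(T)+U(T)\le b+\delta+o(1),\qquad\sup_\mu\mathrm{Var}(T)\le\exp(Cn^{5.5}N^\alpha).$$

Finally, apply this construction with any exponent $\alpha'\in(0,\min\{\alpha,1/2\})$, where $\alpha$ is now the exponent in Theorem 3. The variance constraint holds for large $N$. Let $\delta\downarrow0$, $b\downarrow\psi(\alpha')$ and $\alpha'\uparrow\min\{\alpha,1/2\}$. The continuity of $\psi$ completes the proof. ∎
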